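Claude

*Autonomous unpublished manuscript*

# Problem GO: unbiased Voronoi approximation and flatness

## 1 The problem

**1A The question** Let $\mu$ be a Borel probability measure on a separable metric space $(X,\rho)$, and set $\lambda=\mu^{\mathbb N}$. Given $\omega\in X^{\mathbb N}$, $n\ge1$ and a function $f$ on $X$, let $F(\omega{\restriction}n,f)(x)$ be the value of $f$ at the nearest to $x$ of $\omega(0),\dots,\omega(n-1)$, ties going to the earliest. Mycielski's problem, studied in Fremlin 10, asks whether these Voronoi approximations converge in measure to $f$ for almost every $\omega$.

No rate of convergence can hold for all $f$ (Fremlin 10, 5C). But Fremlin shows (4B) that if $X$ is compact, any two points can be exchanged by an isometry, and $\mu$ is the invariant measure, then the errors cancel exactly on average. He proposes (5A) to carry results from such spaces over to Lebesgue measure by local comparison. This note is about how far such cancellation extends:

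> For which $\mu$ does $\iint F(\omega{\restriction}n,\chi E)\,d\mu\,d\lambda$ equal $\mu E$, or tend to $\mu E$ uniformly over Borel sets $E$?

The exact question is answered in 2A for all separable metric spaces. The asymptotic question is answered in 1C for measures of positive dimension on $\mathbb R^d$, up to a set of $n$ of logarithmic density zero. The measure must look, at almost all scales, like Lebesgue measure on a subspace. The examples of §6 show that neither qualification can be dropped.

**1B Definitions (a)** Write $B(x,r)$ and $U(x,r)$ for closed and open balls. Set
$$a(x,y)=\mu U(x,\rho(x,y)),\qquad b(x,y)=\mu B(x,\rho(x,y)),$$
$$k_n(x,y)=\sum_{i<n}(1-b(x,y))^i(1-a(x,y))^{n-1-i},\qquad h_n(y)=\int k_n(x,y)\,\mu(dx).$$
The $i$th term of the sum is the probability that $x$ selects $\omega(i)$, given that $\omega(i)=y$. So $\int k_n(x,y)\mu(dy)=1$ for every $x$, and
$$\iint F(\omega{\restriction}n,f)\,d\mu\,d\lambda=\int fh_n\,d\mu$$
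for bounded Borel $f$. The **bias** is
$$\beta_n=\sup_E\Big|\int_Eh_n\,d\mu-\mu E\Big|=\int(h_n-1)^+d\mu=\int(1-h_n)^+d\mu.$$
When spheres are negligible, $h_n(y)/n$ is the expected measure of the Voronoi tile of a sample point placed at $y$.

**(b)** From now on $\mathbb R^d$ has its Euclidean metric. Let $\mathcal M$ be the space of Radon measures on $\mathbb R^d$ with the vague topology, and $\Delta$ a bounded metric for it. For $\nu\in\mathcal M$ set $\nu_{y,r}E=\nu(y+rE)$.

A measure is **flat** if it is a positive multiple of Lebesgue measure on a non-zero linear subspace. Let $\mathcal F$ be the compact set of flat measures giving $B(0,1)$ measure $1$, and set
$$\Phi(\nu)=\inf_{r>0}\Delta(\nu_{0,r},\mathcal F),\qquad \phi_n(y)=\Phi(n\mu_{y,1}).$$
$\Phi$ is bounded, upper semi-continuous, and zero at flat measures. Thus $\phi_n(y)$ is small when $\mu$ is nearly flat around $y$ at the scale of a ball of measure $1/n$.

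**(c)** Let $D$ be the set of those $y$ for which there is an $\alpha>0$ with $\mu B(y,r)=O(r^\alpha)$ as $r\downarrow0$. Say that $\mu$ has **positive dimension** if $\mu D=1$. Equivalently, sets of Hausdorff dimension zero are negligible.

**(d)** Set $\operatorname{Av}_N\gamma_n=\big(\sum_{n=1}^N\gamma_n/n\big)\big/\big(\sum_{n=1}^N1/n\big)$. For a bounded non-negative sequence, $\operatorname{Av}_N\gamma_n\to0$ iff $\gamma_n\to0$ along a set of logarithmic density $1$.

**1C Theorem** Let $\mu$ be a Radon probability measure on $\mathbb R^d$.

(a) If $\mu$ has positive dimension, then $\beta_n\to0$ along a set of logarithmic density $1$ iff $\int\phi_n\,d\mu\to0$ along such a set.

(b) If $A\subseteq D$ is Borel, $N_i\to\infty$ and $\operatorname{Av}_{N_i}\int_A(h_n-1)^+d\mu\to0$, then $\operatorname{Av}_{N_i}\int_A\phi_n\,d\mu\to0$.

(c) If $A$ is the set of points $y\in D$ at which $\langle h_n(y)\rangle_{n\ge1}$ converges, then $\operatorname{Av}_N\int_A\phi_n\,d\mu\to0$.

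No doubling condition or density bound is assumed, and ties are allowed.

**1D Corollary** Let $\mu$ be a Radon probability measure on $\mathbb R^d$. Suppose that either

(i) $\alpha>0$ is not an integer, and $A$ is the set of those $y$ such that
$$0<\liminf_{r\downarrow0}r^{-\alpha}\mu B(y,r)\le\limsup_{r\downarrow0}r^{-\alpha}\mu B(y,r)<\infty,$$

or (ii) $\mu$ is carried by a self-similar set with disjoint pieces, and $A=D$.

Then $\langle h_n(y)\rangle_{n\ge1}$ diverges for almost every $y\in A$. If $\mu A>0$, then $\liminf_{N\to\infty}\operatorname{Av}_N\beta_n>0$.

Thus the Cantor measure remains biased, although it is Mycielski-regular (Fremlin 10, 3B; see Bass 12 for self-similar measures in higher dimensions).

**1E Earlier work** Devroye, Györfi, Lugosi & Walk 17 state in their Theorem 1 that $h_n\to1$ almost everywhere if $\mu$ has a Lebesgue density; see also Sharpnack p19. Their argument rests on the approximate equality of $b(x,y)$ and $b(y,x)$. Györfi, Pestov, Walk & Weiss p26 call $h_n$ a neighbour-selection density and study upper bounds for it. I know of no earlier result deducing the shape of $\mu$ from the convergence of $h_n$.

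Case (i) of 1D is an analogue of the theorem of Marstrand 64, that positive finite $\alpha$-densities can exist on a non-negligible set only for integer $\alpha$. Preiss 87 strengthened Marstrand's conclusion to rectifiability; the analogue of that is false (6B). Those theorems start from the measures of concentric balls of specified radii, whereas $h_n$ depends on the metric only through the order in which each point ranks the others.

The method of §4 adapts the distributions of blow-ups in Mörters & Preiss 98, Furstenberg 08 and Hochman p10, using the mass transport principle as in Aldous & Lyons 07. It leads to random measures satisfying $b(x,y)=b(y,x)$. The main step, Theorem 3C, shows that these are flat. The difficulty is that the distribution of distances from a point may be singular, so the identity cannot simply be differentiated. This is overcome by comparing the views from two nearby points. Wu p25 compares nearby linear projections in a similar spirit, by entropy methods.

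Besides standard measure theory and Birkhoff's ergodic theorem, the proof of 1C needs only Besicovitch's theorem that almost every point is a Lebesgue point, for any Radon measure on Euclidean space and any locally integrable function (Mattila 95, 2.14).

## 2 General remarks

**2A Theorem** Let $\mu$ be a Borel probability measure on a separable metric space. Then $\beta_n=0$ for every $n$ iff $a(x,y)=a(y,x)$ and $b(x,y)=b(y,x)$ for $\mu^2$-almost every $(x,y)$.

**proof (a)** If $a$ and $b$ are symmetric almost everywhere, so is $k_n$, and $h_n=1$ almost everywhere.

**(b)** Suppose that every $\beta_n$ is zero. Let $\pi_{xy}$ be the uniform distribution on $[a(x,y),b(x,y)]$, a point mass if the ends coincide. Then
$$k_n(x,y)=\int n(1-u)^{n-1}\pi_{xy}(du).$$
Comparing moments, $\int\pi_{xy}\,\mu(dy)$ is Lebesgue measure on $[0,1]$ for every $x$, and so is $\int\pi_{xy}\,\mu(dx)$ for almost every $y$.

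Fix $t\in\,]0,1[$, and set $J(x,y)=\pi_{xy}[0,t]-\pi_{yx}[0,t]$. Then $J$ is antisymmetric and $\int J(x,y)\mu(dy)=0$ for almost every $x$. So
$$\iint J(x,y)(\psi(x)-\psi(y))\,\mu(dx)\mu(dy)=0\tag{1}$$
for every bounded Borel $\psi$.

**(c)** Set $R(x)=\inf\{r:\mu B(x,r)>t\}$. Then $\pi_{xy}[0,t]$ is $1$ if $\rho(x,y)<R(x)$ and $0$ if $\rho(x,y)>R(x)$. If $\rho(x,y)=R(x)$ it is a Borel function $p(x)$ of $x$ alone.

It follows that $J(x,y)\ge0$ when $R(x)>R(y)$. Taking $\psi=\arctan R$ in (1), we see that $J=0$ almost everywhere on $\{R(x)\ne R(y)\}$. Where $R(x)=R(y)$, $J(x,y)$ is either $0$ or $p(x)-p(y)$. So taking $\psi=p$ shows that $J=0$ almost everywhere. Letting $t$ run through the rationals, $\pi_{xy}=\pi_{yx}$ almost everywhere.

**2B Lemma** For $\nu\in\mathcal M$ set
$$H(\nu)=\int\exp(-\nu B(x,|x|))\,\nu(dx).$$
Let $\mu$ be a Radon probability measure on $\mathbb R^d$. If $n_i\to\infty$ and $\nu_i=n_i\mu_{y_i,r_i}\to\nu$, then $\liminf_ih_{n_i}(y_i)\ge H(\nu)$.

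**proof** Since $k_n\ge n(1-b)^n$,
$$h_{n_i}(y_i)\ge\int g_i\,d\nu_i,\qquad\text{where }g_i(x)=\Big(1-\frac{\nu_iB(x,|x|)}{n_i}\Big)^{n_i}.$$
The function $g(x)=\exp(-\nu B(x,|x|))$ is strictly positive and lower semi-continuous. If $x_i\to x$ then $\limsup_i\nu_iB(x_i,|x_i|)\le\nu B(x,|x|)$, so $\liminf_ig_i(x_i)\ge g(x)$.

Take $\eta>0$ and a continuous $\psi$ of compact support with $0\le\psi\le g$. By compactness, $g_i\ge(1-\eta)\psi$ for all large $i$. So $\liminf_ih_{n_i}(y_i)\ge(1-\eta)\int\psi\,d\nu$, and the result follows.

**Remark** Suppose that $\nu$ is infinite and vanishes on $\{0\}$ and on spheres centred at $0$. Then $x\mapsto\nu B(0,|x|)$ carries $\nu$ to Lebesgue measure on $[0,\infty[$. If also $\nu B(x,r)=\nu B(0,r)$ for all $x\in\operatorname{supp}\nu$ and $r>0$, then $H(\nu)=1$. This applies to flat measures.

**2C Corollary** Let $\mu$ be a Radon probability measure on $\mathbb R^d$. If $n_i\to\infty$ and $\int\phi_{n_i}d\mu\to0$, then $\beta_{n_i}\to0$.

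**proof** Let $\eta>0$. By 2B and the compactness of $\mathcal F$, there is a $\delta>0$ such that $h_n(y)\ge1-\eta$ whenever $n\ge1/\delta$ and $\phi_n(y)<\delta$. So $\beta_n\le\eta+\frac1\delta\int\phi_nd\mu$ for $n\ge1/\delta$.

## 3 Reciprocal measures

**3A Definitions** Let $\nu$ be a Radon measure on $\mathbb R^k$, where $k\ge1$.

**(a)** $\nu$ is **reciprocal** if $\nu B(x,|x-y|)=\nu B(y,|x-y|)$ for $\nu^2$-almost every $(x,y)$.

**(b)** For $\delta$, $\epsilon>0$, let $Z_\delta(x,\epsilon)$ be the least integer $m\ge1$ such that
$$\nu\{z\in B(x,\epsilon):|\theta\cdot(z-x)|\le\epsilon/m\}\le\delta\,\nu B(x,\epsilon/2)$$
for every unit vector $\theta$, or $\infty$ if there is none. Writing $\mu_L$ for Lebesgue measure on $\mathbb R$, say that $\nu$ is **well-spread at** $x$ if
$$\lim_{m\to\infty}\limsup_{T\to\infty}\frac1T\mu_L\{\tau\in[0,T]:Z_\delta(x,e^{-\tau})>m\}=0$$
for every $\delta>0$. It is **well-spread** if this holds at $\nu$-almost every $x$. This is an averaged form of the absolute decay of Kleinbock, Lindenstrauss & Weiss 04.

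A well-spread measure vanishes on every $C^1$ hypersurface, since $Z_{1/2}(x,\epsilon)\to\infty$ as $\epsilon\downarrow0$ at any density point of one. In particular, points and spheres are negligible.

**(c)** Let $\nu_x$ be the image of $\nu$ under $z\mapsto|z-x|$. Set
$$M_x(r,\epsilon)=\nu_x[r-\epsilon,r+\epsilon],\qquad e_x(z)=\frac{z-x}{|z-x|}.$$
When a pair $(x,y)$ is under discussion, $r$ will mean $|x-y|$.

**3B Lemma** Let $\nu$ be well-spread. For $\nu^2$-almost every $(x,y)$ there is a sequence $\epsilon_i\to0$ for which the following hold, both as stated and with $x$, $y$ exchanged.

(i) $\limsup_iZ_{1/2}(x,\epsilon_i/l)<\infty$ for every integer $l\ge1$.

(ii) The measures $E\mapsto\nu_x(r+\epsilon_iE)/M_x(r,\epsilon_i)$ converge vaguely to a Radon measure $G_x$ on $\mathbb R$. Moreover $G_x\{0\}=0$, while $G_x\,]0,t[$ and $G_x\,]{-t},0[$ are positive for every $t>0$.

**proof (a)** It is enough to consider pairs in
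$$Q=\{(x,y):|x|\le L,\ |y|\le L,\ |x-y|\ge1/L\}$$
for a fixed $L\ge1$. Call a Borel function $Y(x,y,\epsilon)$ **controlled** if
$$\lim_{m\to\infty}\limsup_{T\to\infty}\frac1T\int_0^T\nu^2\{(x,y)\in Q:Y(x,y,e^{-\tau})>m\}\,d\tau=0.$$
This property is unaffected by exchanging $x$ and $y$, or by replacing $\epsilon$ with $\epsilon/l$. Set $B^*=B(0,3L+1)$. By Fatou's lemma and dominated convergence,
$$\lim_{m\to\infty}\limsup_{T\to\infty}\frac1T\int_0^T\nu\{z\in B^*:Z_\delta(z,e^{-\tau})>m\}\,d\tau=0.\tag{2}$$
So $Z_\delta(x,\epsilon)$ is controlled.

**(b)** For each integer $l\ge1$,
$$Y_l(x,y,\epsilon)=\frac{M_x(r,l\epsilon)}{\min(\nu_x[r-\epsilon,r],\,\nu_x[r,r+\epsilon])}$$
is controlled. **P** Fix $x$ with $|x|\le L$, and $\epsilon\le1/(l+1)$. Partition $\mathbb R$ into half-open intervals $I$ of length $\epsilon$, and let $I^*$ be $I$ extended by $l\epsilon$ at each end. If $r\in I$ and $Y_l>m$, then one of $I\cap[r,\infty[$ and $I\cap\,]{-\infty},r]$ has $\nu_x$-measure less than $\nu_xI^*/m$. The set of such $r\in I$ has measure at most $2\nu_xI^*/m$. Summing over the intervals meeting $[0,2L]$,
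$$\nu\{y:(x,y)\in Q,\ Y_l(x,y,\epsilon)>m\}\le\frac{2(2l+1)\nu B^*}m.\quad\textbf{Q}$$

**(c)** Let $Y'_\delta(x,y,\epsilon)$ be the least integer $j\ge1$ such that $M_x(r,\epsilon/j)\le2\delta M_x(r,\epsilon)$. Then $Y'_\delta$ is controlled. **P** Fix $m$, and $x$ with $|x|\le L$. Set $E=\{z\in B^*:Z_\delta(z,\epsilon)\le m\}$. For $r\in[1/L,2L]$ consider the shell
$$S_r=\{z:\big||z-x|-r\big|\le\epsilon/4m\}.$$
If $z$, $z'\in S_r$ and $|z-z'|\le\epsilon$, then
$$|e_x(z)\cdot(z'-z)|\le\frac{\epsilon}{2m}+O(L\epsilon^2)\le\frac\epsilon m,$$
provided that $\epsilon$ is small in terms of $L$ and $m$.

Take a maximal subset $W$ of $E\cap S_r$ with mutual distances greater than $\epsilon$. The balls $B(z,\epsilon)$, for $z\in W$, cover $E\cap S_r$, and the balls $B(z,\epsilon/2)$ are disjoint. So
$$\nu(E\cap S_r)\le\delta\sum_{z\in W}\nu B(z,\epsilon/2)\le\delta M_x(r,\epsilon).$$
Thus $Y'_\delta\le4m$ unless $\nu(S_r\setminus E)>\frac12\nu S_r$.

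Any finite family of intervals has a subfamily with the same union which covers no point more than twice. So the set of these exceptional $r$ has $\nu_x$-measure at most $4\nu(B^*\setminus E)$. Now integrate over $x$ and use (2). **Q**

**(d)** List as $Y^{(0)},Y^{(1)},\dots$ the functions $Z_{1/2}$, $Y_l$ and $Y'_\delta$, for rational $\delta$, together with those obtained by dividing $\epsilon$ by an integer and by exchanging $x$ and $y$. Given $\eta>0$, choose $m_j$ so that the upper limit in (a), for $Y^{(j)}$ and $m_j$, is less than $2^{-j-1}\eta$. For each $i$ there is then an $\epsilon_i\le2^{-i}$ such that
$$Q_i=\{(x,y)\in Q:Y^{(j)}(x,y,\epsilon_i)>m_j\text{ for some }j\le i\}$$
has measure at most $\eta$. So $\liminf_iQ_i$ has measure at most $\eta$, and for any other pair in $Q$ there is a subsequence along which every $Y^{(j)}$ is eventually bounded.

This gives (i). The bounds on $Y_l(x,y,\epsilon_i)$ give vague convergence along a further subsequence. Those on $Y_l(x,y,\epsilon_i/l)$ show that $G_x[0,1/l]$ and $G_x[-1/l,0]$ are positive. Those on $Y'_\delta$ show that $G_x\{0\}\le2\delta$ for every rational $\delta>0$. Since $\eta$ was arbitrary, the lemma is proved.

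**3C Theorem** A well-spread reciprocal Radon measure $\nu$ on $\mathbb R^k$ is a multiple of Lebesgue measure.

**proof (a)** Let $S$ be the unit sphere. For each $x$, disintegrate the image of $\nu$ under $z\mapsto(e_x(z),|z-x|)$ as $\sigma_{x,t}(d\theta)\,\nu_x(dt)$, where the $\sigma_{x,t}$ are probability measures on $S$. By taking limits over shrinking shells, we can make $\sigma_{x,t}$ a Borel function of $(x,t)$. Let $c_{x,t}$ be its barycentre. The aim of (a)-(e) is to show that these barycentres vanish.

Let $\Delta'$ be a metric for the weak topology on the probability measures on $S$, and set
$$\operatorname{osc}(x,y,\epsilon)=\frac1{M_x(r,\epsilon)}\int_{[r-\epsilon,r+\epsilon]}\Delta'(\sigma_{x,t},\sigma_{x,r})\,\nu_x(dt).$$
By Besicovitch's theorem for $\nu_x$, this tends to $0$ with $\epsilon$ for almost every $(x,y)$. By the theorems of Lusin and Egorov, almost all pairs are covered by countably many compact sets $K$, disjoint from the diagonal, on each of which

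- $\nu B(x,r)=\nu B(y,r)$ and $e_x(y)\in\operatorname{supp}\sigma_{x,r}$;
- $(x,y)\mapsto\sigma_{x,r}$ is continuous;
- $\operatorname{osc}(x,y,\epsilon)\to0$ uniformly as $\epsilon\downarrow0$.

Almost every pair $(x,y)$ belongs to one of these sets $K$ in such a way that $x$ is a $\nu$-density point of the section $K^y=\{x':(x',y)\in K\}$.

Until the end of (d), fix a pair such that both $(x,y)$ and $(y,x)$ have this property, and which has a sequence $\langle\epsilon_i\rangle$ as in 3B. Write
$$e=e_x(y),\qquad\sigma=\sigma_{x,r},\qquad c=c_{x,r},\qquad M_i=M_x(r,\epsilon_i).$$

**(b)** Call a vector $v$ **admissible** if there are $x_i\in K^y$ with $(x_i-x)/\epsilon_i\to v$. After passing to a subsequence, we can suppose that the admissible vectors in every neighbourhood of $0$ span $\mathbb R^k$.

**P** Fix $l$, and let $m$ be an eventual bound for $Z_{1/2}(x,\epsilon_i/l)$. For large $i$, $K^y$ carries more than half the measure of $B(x,\epsilon_i/l)$. So $K^y\cap B(x,\epsilon_i/l)$ does not lie within $\epsilon_i/lm$ of any hyperplane through $x$. Choose $k$ points of this set in succession, each further than $\epsilon_i/lm$ from the affine hull of $x$ and its predecessors. Along a subsequence they give $k$ independent admissible vectors of length at most $1/l$. Now diagonalize over $l$. **Q**

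Make the same arrangement for $(y,x)$. Everything proved below for $(x,y)$ will then hold for $(y,x)$, with the same sequence of scales.

**(c)** Either $\sigma$ is the point mass at $e$, or $G_x=\frac12\mu_L$.

**P** Let $\Lambda_i$ be the image of $\nu/M_i$ under
$$z\mapsto\Big(e_x(z),\frac{|z-x|-r}{\epsilon_i}\Big)\in S\times\mathbb R.$$
Its second marginal tends to $G_x$, and $\operatorname{osc}(x,y,l\epsilon_i)\to0$ for every $l$. Testing against products of continuous functions, we see that $\Lambda_i\to\sigma\times G_x$ vaguely.

Let $v$ be admissible, witnessed by $\langle x_i\rangle$, and set $r_i=|x_i-y|$. Let $\Lambda'_i$ be the image of $\nu/M_i$ under $z\mapsto(e_{x_i}(z),(|z-x_i|-r_i)/\epsilon_i)$. Uniformly for $|z-x|\ge r/2$, we have $e_{x_i}(z)-e_x(z)\to0$ and
$$\frac{|z-x_i|-r_i}{\epsilon_i}=\frac{|z-x|-r}{\epsilon_i}-(e_x(z)-e)\cdot v+o(1).\tag{3}$$
So $\Lambda'_i$ converges to the image $\Lambda'$ of $\sigma\times G_x$ under the shear
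$$(\theta,u)\mapsto(\theta,\,u-(\theta-e)\cdot v).$$

On the other hand, $(x_i,y)\in K$. Hence $\sigma_{x_i,r_i}\to\sigma$, and $\operatorname{osc}(x_i,y,l\epsilon_i)\to0$ for every $l$. So $\Lambda'$ is also a product $\sigma\times G'$, where $G'$ is its second marginal. For continuous $g$ of compact support, it follows that
$$\int g(u-(\theta-e)\cdot v)\,G_x(du)=\int g\,dG'$$
for $\sigma$-almost every $\theta$, and by continuity for every $\theta\in\operatorname{supp}\sigma$. Taking $\theta=e$ gives $G'=G_x$.

Thus $(\theta-e)\cdot v$ is a period of $G_x$ whenever $\theta\in\operatorname{supp}\sigma$ and $v$ is admissible. If $\operatorname{supp}\sigma\ne\{e\}$, (b) provides arbitrarily small non-zero periods. So $G_x$ is a multiple of $\mu_L$, and the normalization in 3B(ii) makes the multiple $\frac12$. **Q**

**(d)** With $v$, $x_i$ and $r_i$ as in (c), reciprocity on $K$ gives
$$\nu B(x_i,r_i)-\nu B(x,r)=\nu B(y,r_i)-\nu B(y,r).\tag{4}$$
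In the coordinates $(\theta,u)$ of $\Lambda_i$, the two balls on the left are given by $u\le(\theta-e)\cdot v+o(1)$ and $u\le0$, by (3). In either case of (c), the limiting boundaries are $(\sigma\times G_x)$-negligible; in the first case this is because $G_x\{0\}=0$. So in either case
$$\frac{\nu B(x_i,r_i)-\nu B(x,r)}{M_i}\to\tfrac12(c-e)\cdot v.\tag{5}$$

Set $M'_i=M_y(r,\epsilon_i)$, and pass to a subsequence along which $M'_i/M_i\to\ell\in[0,\infty]$. Note that $(r_i-r)/\epsilon_i\to-e\cdot v$. Choose an admissible $v$ with $e\cdot v\ne0$. By 3B(ii) for $G_y$,
$$\liminf_i\frac{|\nu B(y,r_i)-\nu B(y,r)|}{M'_i}>0.\tag{6}$$
From (4)-(6) we get $\ell<\infty$. Exchanging $x$ and $y$, we get $\ell>0$. Now (4)-(6) show that $c\ne e$, so $\sigma$ is not the point mass at $e$, and $G_x=\frac12\mu_L$. By symmetry, $G_y=\frac12\mu_L$.

For any admissible $v$, the right-hand side of (4), divided by $M_i$, therefore tends to $-\frac12\ell\,e\cdot v$. Since the admissible vectors span $\mathbb R^k$, (5) gives $c-e=-\ell e$. We have shown that for almost every $(x,y)$ there is an $\ell\in\,]0,\infty[$ such that
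$$c_{x,r}=(1-\ell)\,e_x(y),\qquad c_{y,r}=(1-\tfrac1\ell)\,e_y(x).\tag{7}$$

**(e)** Let $\gamma\le1$ be the essential supremum of $|c_{x,r}|$ over pairs $(x,y)$. The second formula in (7) shows that $1/\ell\le1+\gamma$ almost everywhere, so $1-\ell\le\gamma/(1+\gamma)$. By the first formula, for almost every $x$ and $\nu_x$-almost every $t$,
$$c_{x,t}\in\mathbb R\theta\quad\text{and}\quad c_{x,t}\cdot\theta\le\frac\gamma{1+\gamma}\qquad\text{for }\sigma_{x,t}\text{-almost every }\theta.$$
If $c_{x,t}\ne0$, then $\sigma_{x,t}$ is carried by the two points $\pm c_{x,t}/|c_{x,t}|$. The one with the positive sign has positive weight, because $c_{x,t}$ is the barycentre. So $|c_{x,t}|\le\gamma/(1+\gamma)$. Thus $\gamma\le\gamma/(1+\gamma)$, and $\gamma=0$.

**(f)** We now have a symmetric measure in the sense of Mattila & Preiss 95, and can finish with radial convolutions, in the spirit of Kirchheim & Preiss 02. For smooth $\psi:\mathbb R\to\mathbb R$ vanishing near $+\infty$, set
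$$u_\psi(x)=\int\psi(|z-x|^2)\,\nu(dz).$$
Its gradient is $-2\int t\psi'(t^2)\,c_{x,t}\,\nu_x(dt)$. This vanishes almost everywhere, and therefore on $\operatorname{supp}\nu$.

If a smooth function vanishes on $\operatorname{supp}\nu$, so does its gradient, since otherwise some $C^1$ hypersurface would have positive measure. So all derivatives of $u_\psi$ of positive order vanish on $\operatorname{supp}\nu$.

We may suppose that $0\in\operatorname{supp}\nu$. Let $\mathcal W$ be the linear span of the functions $\psi(|z|^2)$ and all their partial derivatives. Then $\int\partial_jw\,d\nu=0$ for every $w\in\mathcal W$ and every $j$. If $2\Psi'=\psi$ and $\Psi$ vanishes near $+\infty$, then for any polynomial $p$,
$$z_j\,p(z)\psi(|z|^2)=\partial_j\big(p(z)\Psi(|z|^2)\big)-(\partial_jp)(z)\Psi(|z|^2).$$
By induction on degree, $\mathcal W$ contains every $p(z)\psi(|z|^2)$. Any smooth $g$ of compact support is a $C^1$-limit of such functions with a fixed $\psi$. So $\int\partial_jg\,d\nu=0$ for all such $g$ and all $j$, and $\nu$ is translation-invariant.

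## 4 Random blow-ups

**4A Construction** In this section $\mu$ is a Radon probability measure on $\mathbb R^d$ and $A$ is a bounded Borel set with $\mu A>0$. I assume that there are $C$, $\alpha>0$ such that $\mu B(y,r)\le Cr^\alpha$ for all $y\in A$ and $r>0$. Set $\mu'E=\mu(E\cap A)$; this measure is atomless.

For $\nu\in\mathcal M$, $z\in\mathbb R^d$ and $s>0$ set
$$f(\nu,z,s)=\int\Big(2-\frac{|w-z|}s\Big)^+\nu(dw).$$
Then $f$ is continuous, and $\nu B(z,s)\le f(\nu,z,s)\le2\nu B(z,2s)$. As $s$ runs from $0$ to $\infty$, $f$ increases from $2\nu\{z\}$ to $2\nu\mathbb R^d$, strictly once it exceeds $2\nu\{z\}$. So on the open set
$$\mathcal O=\{(\nu,z):\nu\{z\}<\tfrac12<\nu\mathbb R^d\}$$
the equation $f(\nu,z,s)=1$ defines a continuous function $s(\nu,z)$. Set $\Theta(\nu,z)=\nu_{z,s(\nu,z)}$.

Let $\tau_0=-\ln\mu A$. For $y\in A$ and $\tau\ge\tau_0$ set
$$s_{y\tau}=s(e^\tau\mu',y),\qquad\xi_{y\tau}=\Theta(e^\tau\mu',y).$$
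For $T\ge1$, choose $y$ with distribution $\mu'/\mu A$ and, independently, $\tau$ uniformly in $[\tau_0,\tau_0+T]$. Let $P_T$ be the distribution of $\xi_{y\tau}$.

Call a function or property of a measure and some points **invariant** if it is unchanged when all of them are moved by the same map $w\mapsto u+sw$, where $s>0$, the measure being replaced by its image.

**4B Proposition** The family $\{P_T:T\ge1\}$ is uniformly tight. Let $P$ be a weak limit of $\langle P_{T_i}\rangle$, where $T_i\to\infty$, and let $\nu$ have distribution $P$.

(a) Almost surely, $\nu$ is atomless and infinite, $s(\nu,0)=1$ and $0\in\operatorname{supp}\nu$.

(b) The maps $S_t\nu=\Theta(e^t\nu,0)$, for $t\in\mathbb R$, preserve $P$. The function $\Gamma(\nu)=-\ln s(e\nu,0)$ is positive and integrable.

(c) For every invariant Borel function $g\ge0$,
$$\mathbb E\int g(\nu,0,z)\,\nu(dz)=\mathbb E\int g(\nu,z,0)\,\nu(dz).$$
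Consequently an invariant Borel property of $(\nu,x)$ holds almost surely at $x=0$ iff, almost surely, it holds at $\nu$-almost every $x$.

**proof (i)** The function $\tau\mapsto s_{y\tau}$ is decreasing and at most $\operatorname{diam}A$, and $1\le2Ce^\tau(2s_{y\tau})^\alpha$. So $-\ln s_{y\tau}$ is bounded below, and is at most $\tau/\alpha+O(1)$. For each $t>0$ it follows that
$$\frac1T\int_{\tau_0}^{\tau_0+T}\ln\frac{s_{y\tau}}{s_{y,\tau+t}}\,d\tau\le\frac t\alpha+O\Big(\frac1T\Big),\tag{8}$$
uniformly in $y\in A$.

**(ii)** Fix $L\ge2$. For $j\in\mathbb Z$ set
$$q_j(y)=\frac{2\mu'B(y,2^{-j}L)}{\mu'B(y,2^{-j-1})}.$$
The integral of $1/\mu'B(y,2^{-j-1})$ over any set of diameter at most $2^{-j-1}$ is at most $1$. A ball of radius $2^{-j}L$ is covered by boundedly many such sets. So Fubini's theorem bounds $\int q_j\,d\mu'$ independently of $j$.

If $2^{-j-1}<s_{y\tau}\le2^{-j}$, then
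$$\mu'B(y,2^{-j-1})\le e^{-\tau}\le2\mu'B(y,2^{-j+1}).$$
These $\tau$ therefore lie in an interval of length at most $\ln q_j(y)$, and for them $\xi_{y\tau}B(0,L)\le q_j(y)$. By (i), only $O(T)$ values of $j$ occur. So for $m\ge3$,
$$P_T\{\nu:\nu B(0,L)>m\}\le\frac1{T\mu A}\sum_j\int_{\{q_j>m\}}\ln q_j\,d\mu'=O\Big(\frac{\ln m}m\Big),$$
uniformly in $T$. This proves tightness.

**(iii)** The closed condition $f(\nu,0,1)=1$ passes to the limit. Given $t$, $\eta>0$, (8) and Markov's inequality provide a $\delta>0$ such that the closed set
$$\{\nu:f(e^t\nu,0,\delta)\le1\le f(e^{-t}\nu,0,1/\delta)\}$$
has $P_T$-measure at least $1-\eta$ for large $T$. The same then holds for $P$. On this set $\nu\{0\}\le\frac12e^{-t}$ and $\nu\mathbb R^d\ge\frac12e^t$. So almost surely $\nu\{0\}=0$, $\nu\mathbb R^d=\infty$ and $s(\nu,0)=1$.

Each $S_t$ is now defined and continuous on an open set of full $P$-measure. For $t>0$ we have $S_t\xi_{y\tau}=\xi_{y,\tau+t}$, so $S_t$ changes $P_T$ by $O(1/T)$ in total variation. Hence $S_t$ preserves $P$, as does its inverse $S_{-t}$. Also $\mathbb E\Gamma\le1/\alpha$, by (8). This proves (b).

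**(iv)** Set $\mathcal M_1=\{\nu:f(\nu,0,1)=1\}$, and
$$\mathcal Q=\{(\nu,z)\in\mathcal M_1\times\mathbb R^d:(\nu,0)\in\mathcal O,\ (\nu,z)\in\mathcal O\}.$$
This is open in $\mathcal M_1\times\mathbb R^d$, and
$$\iota(\nu,z)=\big(\Theta(\nu,z),-z/s(\nu,z)\big)$$
is a continuous involution of it. The measure $P_T(d\nu)\nu(dz)$ is a constant multiple of the image of $e^\tau\mu'(dy)\mu'(dw)d\tau$ under
$$(y,w,\tau)\mapsto\big(\xi_{y\tau},(w-y)/s_{y\tau}\big).$$
Applying $\iota$ corresponds to exchanging $y$ and $w$, so this measure is $\iota$-invariant.

Each point of $\mathcal Q$ has an open neighbourhood $\mathcal U$ such that the closures of $\mathcal U$ and $\iota[\mathcal U]$ lie in $\mathcal Q$ and, for some $L$, we have $|z|\le L$ and a uniform bound for $\nu B(0,L)$ on both. Let $g$ be bounded, continuous and zero outside $\mathcal U$. Extending by zero, both $\int g(\nu,z)\nu(dz)$ and $\int g(\iota(\nu,z))\nu(dz)$ are bounded continuous functions on $\mathcal M_1$. Their integrals agree for every $P_T$, and so for $P$. Since $\mathcal Q$ is Lindelöf, the restriction of $P(d\nu)\nu(dz)$ to $\mathcal Q$ is $\iota$-invariant.

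**(v)** The map $\iota$ takes $\{(\nu,z)\in\mathcal Q:\nu\{z\}>0\}$ into the negligible set $\{\nu\{0\}>0\}$. So almost surely $\nu$ has no atom of measure less than $\frac12$. By (b), it has no atoms at all. Thus $\mathcal Q$ is conegligible, and $\iota$-invariance gives the formula in (c).

For the last assertion of (c), let $g(\nu,x,z)$ be the indicator of failure of the property at $x$. Applying it to the property '$x\in\operatorname{supp}\nu$' completes (a).

**4C Lemma** In the context of 4B, $\nu$ is almost surely well-spread as a measure on the linear span $V$ of its support.

**proof (a)** For $j\in\mathbb Z$ set $s_j=s(e^j\nu,0)$. By 4Ba, $s_j\to0$ as $j\to\infty$ and $s_j\to\infty$ as $j\to-\infty$. The dimension of the span of $U(0,s_j)\cap\operatorname{supp}\nu$ is non-increasing in $j$, and by 4Bb its distribution does not depend on $j$. It is therefore almost surely constant. So $U(0,1)\cap\operatorname{supp}\nu$ spans $V$.

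Note that $V\ne\{0\}$, and that $V$ is also the affine hull of the support.

**(b)** Let $w(\nu)$ be the supremum of $\nu(\Pi\cap B(0,1))/\nu B(0,1)$ over hyperplanes $\Pi$ of $V$ through $0$. It is attained, by upper semi-continuity, so $w<1$ almost surely. Since every $w(S_j\nu)$ has the same distribution, the probability that $w(S_j\nu)\to1$ is zero. Thus, almost surely,
$$\liminf_{\epsilon\downarrow0}\ \sup_{\Pi\ni x}\frac{\nu(\Pi\cap B(x,\epsilon))}{\nu B(x,\epsilon)}<1$$
at $x=0$, where $\Pi$ runs over affine hyperplanes of $V$. By 4Bc this holds at almost every $x$. By Besicovitch's theorem, every hyperplane of $V$ is negligible.

**(c)** By (b) and compactness, $\nu\{z\in B(0,1):|\theta\cdot z|\le1/m\}\to0$ as $m\to\infty$, uniformly over unit vectors $\theta\in V$. Fix $\delta>0$. As $0\in\operatorname{supp}\nu$,
$$W(\nu)=\sup\{Z_\delta(0,\epsilon):s_1\le\epsilon\le1\}$$
is almost surely finite.

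The interval $[s_{j+1},s_j]$ has logarithmic length $\Gamma(S_j\nu)$, and on it $Z_\delta(0,\cdot)\le W(S_j\nu)$. Let $\mathcal I$ be the $\sigma$-algebra of $S_1$-invariant sets. Birkhoff's theorem gives
$$\limsup_{T\to\infty}\frac1T\mu_L\{\tau\in[0,T]:Z_\delta(0,e^{-\tau})>m\}\le\frac{\mathbb E(\Gamma\,\chi\{W>m\}\mid\mathcal I)}{\mathbb E(\Gamma\mid\mathcal I)}.$$
This tends to $0$ almost surely as $m\to\infty$. Using rational $\delta$, we see that $\nu$ is almost surely well-spread at $0$. By 4Bc, it is well-spread.

**4D Lemma** In the context of 4B, suppose that $H(\nu)\le1$ almost surely. Then $\nu$ is almost surely flat.

**proof (a)** Write $m(x,z)=\nu B(x,|x-z|)$. By 4C, spheres in $V$ are negligible. So for every $x\in V$ the map $z\mapsto m(x,z)$ carries $\nu$ to Lebesgue measure on $[0,\infty[$.

Fix $t>0$. Since $H$ is unchanged by dilations, 4Bb gives $H(t\nu)\le1$ almost surely. But by 4Bc,
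$$\mathbb E\,H(t\nu)=\mathbb E\int te^{-tm(z,0)}\nu(dz)=\mathbb E\int te^{-tm(0,z)}\nu(dz)=1.$$
So, almost surely, $H(t\nu)=1$ for every rational $t>0$. By the uniqueness of Laplace transforms, $z\mapsto m(z,0)$ also carries $\nu$ to Lebesgue measure on $[0,\infty[$.

**(b)** For $x\in V$ set $R(x)=\sup\{r:\nu B(x,r)\le1\}$. This function is finite, strictly positive and $1$-Lipschitz. Set $\kappa(x,z)=1$ if $m(x,z)\le1$, that is, if $|x-z|\le R(x)$, and $\kappa(x,z)=0$ otherwise. By (a),
$$\int\kappa(x,z)\,\nu(dz)=1\text{ for every }x\in V,\qquad\int\kappa(z,0)\,\nu(dz)=1.$$

Given $\nu$, run a Markov chain from $x_0=0$, choosing $x_{j+1}$ with distribution $\kappa(x_j,z)\nu(dz)$. For Borel $g\ge0$, 4Bc gives
$$\mathbb E\,g(\Theta(\nu,x_1))=\mathbb E\int\kappa(z,0)g(\nu)\,\nu(dz)=\mathbb E\,g(\nu).$$
So the measure as seen from $x_j$ has distribution $P$ for every $j$. Since $\kappa$ is invariant, the sequence
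$$\zeta_j=\ln\frac{R(x_{j+1})}{R(x_j)}$$
is stationary. It is bounded above by $\ln2$.

We must have $\mathbb E\zeta_0\ge0$. **P** Otherwise the ergodic theorem shows that, with positive probability, $R(x_j)\to0$ geometrically. As $|x_{j+1}-x_j|\le R(x_j)$, the chain then converges to a point of $V$ at which $R=0$. There is no such point. **Q**

**(c)** Now
$$\mathbb E\zeta_0=\mathbb E\int\kappa(0,z)\kappa(z,0)\ln\frac{R(z)}{R(0)}\,\nu(dz)+\mathbb E\int\kappa(0,z)(1-\kappa(z,0))\ln\frac{R(z)}{R(0)}\,\nu(dz).$$
The first integrand is antisymmetric, and at most $\kappa(0,z)\ln2$ in modulus, so the first term is zero by 4Bc. Wherever $\kappa(0,z)(1-\kappa(z,0))=1$ we have $R(z)<|z|\le R(0)$, and the second integrand is strictly negative. By (b), this can happen only on a negligible set.

Thus, almost surely, $m(0,z)\le1$ implies $m(z,0)\le1$ for almost every $z$. By 4Bb, the same is true with any positive rational in place of $1$. So $m(z,0)\le m(0,z)$ for almost every $z$. By 4Bc, $m(z,x)\le m(x,z)$ for $\nu^2$-almost every $(x,z)$, and by symmetry we have equality.

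So $\nu$ is reciprocal. By 4C and 3C it is a multiple of Lebesgue measure on $V$.

## 5 Proofs of the main results

**5A Proof of Theorem 1C** I start with part (b).

**(i)** The set $D$ is the union of the non-decreasing sequence of Borel sets
$$\{y:|y|\le j,\ \mu B(y,r)\le jr^{1/j}\text{ for every }r>0\}.$$
The hypothesis passes to subsets of $A$, and the $\phi_n$ are uniformly bounded. So we may suppose that $A$ is as in 4A.

Set $T_i=\ln N_i$. It is enough to prove the conclusion along every subsequence for which $P_{T_i}$ has a limit $P$. Choose $(y,\tau)$ as in 4A, with $T=T_i$, and set $n=\lfloor e^\tau\rfloor$. For any bounded sequence $\langle\gamma_n\rangle$, the difference between $\mathbb E\gamma_n$ and $\operatorname{Av}_{N_i}\gamma_n$ tends to $0$. We therefore know that $\mathbb E(h_n(y)-1)^+\to0$, and must show that $\mathbb E\phi_n(y)\to0$.

**(ii)** Set $\tilde\xi=n\mu_{y,s_{y\tau}}$. The total variation of $\tilde\xi-\xi_{y\tau}$ on $B(0,L)$ is at most
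$$\xi_{y\tau}B(0,L)\cdot\Big(e^{-\tau}+\frac{\mu(B(y,Ls_{y\tau})\setminus A)}{\mu(B(y,Ls_{y\tau})\cap A)}\Big).$$
The first factor is bounded in probability. For almost every $y\in A$, $s_{y\tau}\to0$ as $\tau\to\infty$, and the second factor tends to $0$ by Besicovitch's theorem. So the distribution of $\tilde\xi$ also tends to $P$.

**(iii)** Suppose that $H(\nu_0)>1$. By 2B, there are an open neighbourhood $\mathcal U$ of $\nu_0$ and an $\eta>0$ such that $h_n(y)\ge1+\eta$ whenever $n\ge1/\eta$ and $\tilde\xi\in\mathcal U$. Since $n\to\infty$ in probability,
$$P\mathcal U\le\liminf_i\Pr(\tilde\xi\in\mathcal U)=0.$$
Thus $H\le1$ on the support of $P$. By 4D, $P$-almost every measure is flat. As $\phi_n(y)=\Phi(\tilde\xi)$, and $\Phi$ is bounded and upper semi-continuous,
$$\limsup_i\mathbb E\phi_n(y)\le\int\Phi\,dP=0.$$
This proves (b).

**(iv)** Part (a) follows from (b), with $A=D$, and 2C.

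**(v)** For (c), note that the nearest sample point to a $\mu$-random point $x$ converges to $x$ almost surely. So the measures $h_n\,d\mu$ converge weakly to $\mu$. For compact $K$, Fatou's lemma gives
$$\int_K\liminf_nh_n\,d\mu\le\limsup_n\int_Kh_n\,d\mu\le\mu K.$$
Hence $\lim_nh_n\le1$ almost everywhere on $A$. By Egorov's theorem there are Borel sets $A'\subseteq A$, with $\mu(A\setminus A')$ arbitrarily small, such that $\int_{A'}(h_n-1)^+d\mu\to0$. Applying (b) to these sets gives the result.

**5B Proof of Corollary 1D** In both cases $A\subseteq D$. It is enough to show that $\liminf_n\phi_n(y)>0$ for every $y\in A$. For then Fatou's lemma gives $\liminf_n\int_{A'}\phi_n\,d\mu>0$ for every non-negligible Borel set $A'\subseteq A$, and the two conclusions follow from 1Cc and 1Cb.

Suppose, then, that $y\in A$, $n_i\to\infty$ and $n_i\mu_{y,r_i}$ converges to a member of $\mathcal F$, of dimension $k$.

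In case (i), $\mu B(y,r_i)\to0$, so $r_i\to0$. For every $L>0$,
$$\mu B(y,Lr_i)/\mu B(y,r_i)\to L^k.$$
The density bounds keep this limit within a fixed factor of $L^\alpha$. So $\alpha=k$, which is impossible.

In case (ii), let $K$ be the self-similar set. Each piece of $K$, of any generation, is separated from the rest of $K$ by a fixed multiple of its diameter. So there is an $\eta>0$ such that no two distinct points $u$, $v\in K$ can be joined by a finite chain in $K$ with steps at most $\eta|u-v|$. But every point of some unit segment is a limit of points of the sets $(K-y)/r_i$, and this provides such chains for large $i$.

## 6 Two examples

**6A Example** There is an atomless Radon probability measure on $\mathbb R$ such that $\beta_n\to0$ along a set of logarithmic density $1$, but $\inf_{n,y}\phi_n(y)>0$. So 'positive dimension' cannot be weakened to 'atomless' in 1Ca.

**proof (a)** Take $[0,1]$ as the only interval of level $1$. Replace each interval $I=[u,u+L]$ of level $j$ by the $j+1$ intervals
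$$I_p=[u+2\cdot4^{-p}L,\ u+3\cdot4^{-p}L],\qquad1\le p\le j+1.$$
Let $\mu$ give measure $1/j!$ to each interval of level $j$.

Between any two points of the support there is a gap of at least a third of their distance, as we see by looking at the last interval containing both. So no sequence of blow-ups converges to a positive multiple of Lebesgue measure, and $\inf_{n,y}\phi_n(y)>0$.

**(b)** Let $I$ have level $j$, and set $w=1/(j+1)!$. Suppose that $y\in I_p$ and $x\in I_q$, where $2\le q<p$. Then $B(x,|x-y|)\subseteq[y,\,u+6\cdot4^{-q}L]$, which lies in $I$ and misses $I_{q-1}$. So $b(x,y)\le(p-q+1)w$. It follows that, for $y\in I_p$,
$$h_n(y)\ge\sum_{l=2}^{p-1}nw(1-lw)^{n-1}\ge(1-2w)^n-(1-pw)^n.$$
If $j!\ln j\le n\le(j+1)!/\ln j$, this gives
$$1-h_n(y)\le\frac2{\ln j}+\exp\Big(-\frac{p\ln j}{j+1}\Big).$$
Averaging over $p$, we get $\beta_n\le3/\ln j$. These values of $n$, for $j\ge2$, form a set of logarithmic density $1$.

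**6B Example** There is a Radon probability measure $\mu$ on $\mathbb R^3$, with compact support $K$, such that

(i) $\mu B(y,r)/r$ is bounded away from $0$ and $\infty$ for $y\in K$ and $0<r\le1$;

(ii) $h_n\to1$ uniformly on $K$, so that $\beta_n\to0$;

(iii) $\int\phi_n\,d\mu$ does not tend to $0$, and every rectifiable curve is negligible.

So the exceptional set of $n$ in 1C is needed, and the analogue of Preiss's theorem fails.

**proof (a)** Set $N_j=j+100$, $l_0=1$ and $l_{j+1}=l_j/N_j$. Start with one circle of length $1$. Replace each circle of level $j$ by $N_j$ circles of length $l_{j+1}$, centred at equally spaced points of it and lying in its normal planes. By induction, distinct circles of level $j$ are at least $l_j/2$ apart.

Let $\mu_j$ be length measure on the circles of level $j$. We obtain $\mu_{j+1}$ from $\mu_j$ by moving mass through distances less than $l_{j+1}$. So there is a limit $\mu$, obtained from $\mu_j$ by moving mass through distances at most $2l_{j+1}$.

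If $y\in K$ and $8l_{j+1}\le r\le l_j/5$, comparison with the one nearby circle of level $j$ gives $r\le\mu B(y,r)\le3\pi r$. The gaps between these ranges of $r$ have bounded ratio, so (i) follows.

**(b)** Take $y_i\in K$ and $n_i\to\infty$, and set $\nu_i=n_i\mu_{y_i,1/n_i}$. Passing to a subsequence, we can choose $j_i$ such that
$$n_il_{j_i+1}\to0,\qquad n_il_{j_i}\to l\in\,]0,\infty],$$
and such that $\nu_i$ has a limit $\nu$. The limit is unchanged if we replace $\mu$ by $\mu_{j_i}$.

If $l=\infty$, $\nu$ is length measure on a line. If $l<\infty$, then since $N_j\to\infty$ it is length measure on an infinite row of coaxial circles of length $l$, spaced $l$ apart. In either case the support contains $0$, the isometries preserving $\nu$ act transitively on the support, and spheres centred in the support are negligible. So $H(\nu)=1$, and $\liminf_ih_{n_i}(y_i)\ge1$ by 2B.

For the other direction, $k_n\le n(1-a)^{n-1}$ gives
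$$h_{n_i}(y_i)\le\int\exp\Big(-\big(1-\tfrac1{n_i}\big)\nu_iU(x,|x|)\Big)\,\nu_i(dx).$$
By (i), the contribution from $|x|>L$ tends to $0$ as $L\to\infty$, uniformly for $n_i\ge2$. If $x_i\to x$, then $\liminf_i\nu_iU(x_i,|x_i|)\ge\nu U(x,|x|)$. So the argument of 2B, with the inequalities reversed, applies on $B(0,L)$, and
$$\limsup_ih_{n_i}(y_i)\le\int\exp(-\nu U(x,|x|))\,\nu(dx)=1.$$
This proves (ii).

**(c)** When $n$ runs through the integers $1/l_j$, every limit in (b) is a row of circles. By (i), if $y_i\in K$ and $n_i\mu_{y_i,r_i}$ converges to a member of $\mathcal F$, then $n_ir_i$ is bounded away from $0$ and $\infty$. Hence $\liminf_j\inf_{y\in K}\phi_{1/l_j}(y)>0$.

Finally, suppose that a rectifiable curve had positive measure. By (i), $\mu$ would be absolutely continuous with respect to length on it. So $r^{-1}\mu_{y,r}$ would converge to a flat measure as $r\downarrow0$, at almost every point $y$ of the curve (Mattila 95, chap. 16). We have just seen that this happens at no point of $K$.

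## 7 Problems

**7A** Suppose that $\mu$ is a measure on $\mathbb R^2$ satisfying (i) of 6B, and that $\langle h_n\rangle_{n\ge1}$ converges almost everywhere. Must $\mu$ be rectifiable? The construction in 6B needs two normal directions.

**7B** In 1Cc, does $\operatorname{Av}_N\phi_n(y)$ tend to $0$ for almost every $y\in A$? The proof gives convergence in mean.

**7C** Which probability measures on $\mathbb R^d$ satisfy the exact condition of 2A? Must the support be a real algebraic set?

## References

Aldous D. & Lyons R. [07] 'Processes on unimodular random networks', Electronic J. Probability 12 (2007) 1454-1508.

Bass J.J. [12] 'Mycielski-regular measures', Real Analysis Exchange 37 (2011/12) 363-374.

Devroye L., Györfi L., Lugosi G. & Walk H. [17] 'On the measure of Voronoi cells', J. Applied Probability 54 (2017) 394-408.

Fremlin D.H. [10] 'Problem GO', note of 30.10.10, University of Essex.

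Furstenberg H. [08] 'Ergodic fractal measures and dimension conservation', Ergodic Theory and Dynamical Systems 28 (2008) 405-422.

Györfi L., Pestov V.G., Walk H. & Weiss R. [p26] 'On $k$-nearest-neighbor regression in metric spaces', arXiv:2610.41896.

Hochman M. [p10] 'Dynamics on fractals and fractal distributions', arXiv:1008.3731.

Kirchheim B. & Preiss D. [02] 'Uniformly distributed measures in Euclidean spaces', Math. Scandinavica 90 (2002) 152-160.

Kleinbock D., Lindenstrauss E. & Weiss B. [04] 'On fractal measures and Diophantine approximation', Selecta Math. 10 (2004) 479-523.

Marstrand J.M. [64] 'The $(\varphi,s)$ regular subsets of $n$-space', Trans. Amer. Math. Soc. 113 (1964) 369-392.

Mattila P. [95] *Geometry of Sets and Measures in Euclidean Spaces.* Cambridge University Press, 1995.

Mattila P. & Preiss D. [95] 'Rectifiable measures in $\mathbb R^n$ and existence of principal values for singular integrals', J. London Math. Soc. 52 (1995) 482-496.

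Mörters P. & Preiss D. [98] 'Tangent measure distributions of fractal measures', Math. Annalen 312 (1998) 53-93.

Preiss D. [87] 'Geometry of measures in $\mathbb R^n$: distribution, rectifiability, and densities', Annals of Math. 125 (1987) 537-643.

Sharpnack J. [p19] 'On $L_2$-consistency of nearest neighbor matching', arXiv:1902.02408.

Wu M. [p25] 'Projection theorems with countably many exceptions and applications to the exact overlaps conjecture', arXiv:2503.21923.
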